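# The Number of Trees per Source in Near-Optimal Concurrent Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karakostas's approximation scheme for maximum concurrent flow outputs an *implicit representation*: a set of trees rooted at the sources, each with the amounts that it delivers to the sinks. We determine how many trees per source such a representation needs in the worst case. Consider a directed network with $m$ edges, and let $\Delta$ be the largest total capacity entering a node divided by the smallest capacity of an edge. For uniform capacities, $\Delta$ is the maximum in-degree. We show that $O(\Delta\varepsilon^{-2}\log m)$ trees per source achieve a $1-\varepsilon$ fraction of the optimum, however many sinks a source has, and that these trees can be found in expected polynomial time. The bound is tight up to a constant factor, even for unit capacities, whenever $\Delta\ge2$, $\varepsilon\le 1/20$ and $m$ is at least a fixed polynomial in $\Delta/\varepsilon$. The same number of trees suffices under a budget on the total edge cost. For lossy networks the bound fails, and $\Omega(m)$ trees may be needed with $\Delta=2$.

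## 1 Introduction

In the *maximum concurrent flow* problem we are given a directed network $G=(V,E)$ with $n$ nodes and $m$ edges, capacities $u:E\to\mathbb{R}^+$, and $k$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i$ and a demand $d_i$. We want the largest $\lambda$ for which $\lambda d_i$ units of every commodity can be routed simultaneously within the capacities.

Building on Garg and Könemann [8] and Fleischer [7], Karakostas [12] computed a $(1-\varepsilon)$-approximation in time $\tilde O(\varepsilon^{-2}m^2)$, independently of $k$. He did so by serving all the sinks of a source at once, along a tree. The output is the list of these trees with the amounts that they deliver, which he calls an *implicit representation* of the flow. It has $\tilde O(\varepsilon^{-2}m)$ trees, and one source may own many of them. Later work improved the running time (see Madry [15] and Chen, Graur and Sidford [5]). Here we ask about the representation itself: *how many trees does a source need?*

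The question has a direct meaning in routing. If all edges are reversed, a tree becomes a rule that gives every router one next hop towards a destination. With $t$ trees per destination, a router stores $t$ next hops for that destination. Traffic is divided among the trees where it enters the network, and is never split again.

Some dependence on the network is unavoidable, because a tree uses only one of the edges that enter a node. We therefore define the *fan-in* of the network as

$$\Delta:=\frac{\max_{v}\sum_{e\text{ enters }v}u(e)}{\min_e u(e)} .$$

A sink that must be fed through $\Delta$ edges of unit capacity needs $\Delta$ trees. But even for constant $\Delta$, the standard arguments give only polynomial bounds. A basic solution of the linear program with one variable per tree has at most $m+|\mathcal S|$ trees in total, where $\mathcal S$ is the set of sources. Randomized rounding (Raghavan and Thompson [17]) gives $O(\Delta\varepsilon^{-2}\log m)$ paths per *commodity*. The paths to different sinks need not fit together into trees, so this bound is multiplied by the number of sinks. One can also let every node choose an incoming edge independently, with probability proportional to its flow. The resulting tree has the right expected loads. However, in a long cylindrical grid its paths coalesce, and a single edge ends up carrying the demand of all the sinks.

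Flows on *one* tree are known as *confluent flows*, and were introduced by Chen, Rajaraman and Sundaram [4]. We describe the known results in our orientation. Suppose that there is a single source, and that its demands can be routed with at most one unit entering each node. Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [3] proved that one tree can route all the demands with at most $1+\ln n$ units entering each node, and that a logarithmic loss is necessary. They also proved that one tree can route a third of the total demand with no overload. For non-uniform capacities, polylogarithmic approximations under a no-bottleneck assumption and hardness results appear in [19], [9] and [18]. Two other restrictions have been studied: Donovan et al. [6] bound the number of edges used at each node, and Baier, Köhler and Skutella [1] bound the number of paths per commodity. Neither restriction bounds the number of trees independently of the number of sinks. We know of no earlier result that comes within $1-\varepsilon$ of the optimum with polylogarithmically many trees, even for one source, unit capacities and in-degree two.

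In this paper we show that $O(\Delta\varepsilon^{-2}\log m)$ trees per source suffice (Theorem 1). Thus, in the worst case, a source with many sinks needs no more trees than a source with one sink needs paths, up to a constant factor. We prove a matching lower bound for $\Delta\ge 2$, $\varepsilon\le1/20$ and $m\ge(\Delta/\varepsilon)^{c_0}$, where $c_0$ is a constant (Theorem 2). Table 1 compares the bounds. Our algorithm runs in expected polynomial time, but it does not compete in speed with the schemes above.

| Method | Fraction of the optimum | Number of trees |
|---|---|---|
| Karakostas [12] | $1-\varepsilon$ | $\tilde O(\varepsilon^{-2}m)$ in total |
| basic solution | $1$ | $m+\lvert\mathcal S\rvert$ in total |
| rounding of paths [17] | $1-\varepsilon$ | $O(k_s\Delta\varepsilon^{-2}\log m)$ for a source with $k_s$ sinks |
| this work, upper bound | $1-\varepsilon$ | $O(\Delta\varepsilon^{-2}\log m)$ for every source |
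| this work, lower bound | $1-\varepsilon$ | $\Omega(\Delta\varepsilon^{-2}\log m)$ per source on average |

Table 1: Sizes of implicit representations. The lower bound holds in the range of parameters stated above.

The upper bound comes from sampling trees. For this we need random trees that put little flow on every edge, and whose *expected* loads do not exceed those of a given flow. By the lower bound of [3], such a tree cannot always serve all the sinks. In Section 3 we modify the algorithm of [3] so that it collects a constant fraction of the profit when the sinks offer arbitrary profits per unit. In Section 4 we split every demand into parts $1/2,1/4,1/8,\dots$ and price each part by a linear program. The prices telescope, so the constant lost in Section 3 affects only the number of trees.

The lower bound, in Section 5, addresses the quadratic dependence on $1/\varepsilon$ that is discussed at the end of [12]. Klein and Young [13] showed that near-optimal solutions of random packing problems need supports of size quadratic in $1/\varepsilon$. We place a random packing problem of this kind inside a network, in such a way that no unintended paths are created. Sections 6 and 7 treat costs and lossy networks.

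## 2 Notation

We assume that all input numbers are rational, that $m\ge2$, and that $G$ has no isolated nodes. For vectors $a,b$ on the same set we write $a\cdot b=\sum_i a(i)b(i)$. Inequalities between vectors hold coordinatewise.

For $f:E\to\mathbb R_{\ge0}$, let $\mathrm{in}_f(v)$ and $\mathrm{out}_f(v)$ be the total flow entering and leaving $v$. The *support* of $f$ is the set of edges with positive flow. We call $f$ an *$s$-flow* if its support is acyclic, $\mathrm{in}_f(s)=0$, and the *delivery*

$$d_f(v):=\mathrm{in}_f(v)-\mathrm{out}_f(v)$$

is nonnegative for every $v\ne s$. The *peak* of $f$ is $\max_v \mathrm{in}_f(v)$. An $s$-flow is a sum of at most $m$ path flows starting at $s$. Hence we can lower any of its deliveries without increasing the flow on any edge.

A *tree flow* is an $s$-flow in which at most one edge of the support enters each node. Its support is a tree rooted at $s$, and the flow is determined by this tree and the deliveries. A tree may deliver different fractions of the demands of different sinks.

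A *concurrent flow of value $\lambda$* is a family of $s$-flows $f_s$, $s\in\mathcal S$, with $\sum_s f_s\le u$ and $d_{f_{s_i}}(t_i)\ge\lambda d_i$ for all $i$. Here commodities with the same source and sink have been merged. An *implicit representation* expresses every $f_s$ as a sum of tree flows.

## 3 Maximum concurrent flow: a single tree

Throughout this section, $f$ is an $s$-flow with peak at most 1 and deliveries $d$. Every node $v$ offers a profit $w(v)\ge0$ per unit delivered. We look for a tree flow with bounded edge loads that delivers at most $d$ and earns a constant fraction of $w\cdot d$. When all profits are equal, this is done in [3].

Choose rational numbers $\sigma(v)\ge0$ with $w(v)\le\sigma(v)^2\le2w(v)$, and let

$$\Pi:=\sum_v\sigma(v)^2d(v).$$

We will work with an auxiliary flow in which one unit destined for $v$ has size $\sigma(v)$. If this flow has deliveries $q$, we call $\sum_v\sigma(v)q(v)$ its *value*. Thus $q=\sigma d$ has value $\Pi$. The idea is to let the flow for $v$ share a node only with flow of total size $O(\sigma(v))$.

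### 3.1 The initial flow

We say that $z$ *reaches* $v$ if the support of the auxiliary flow contains a path from $z$ to $v$. Every node reaches itself.

**Lemma 1** *We can compute in polynomial time an $s$-flow $x$ inside the support of $f$, with deliveries $q(v)\le\sigma(v)d(v)$ and value at least $\Pi/2$, such that $\mathrm{in}_x(z)\le4\sigma(v)$ whenever $q(v)>0$ and $z$ reaches $v$.*

**Proof:** By rescaling the paths of $f$, we see that there are $s$-flows inside its support with deliveries $\sigma(v)d(v)$. Among them choose $x$ so that the inflows of the nodes, sorted in decreasing order, form the lexicographically smallest vector (cf. Megiddo [16]). It can be found by linear programming: for $i=1,2,\dots$ in turn, minimize the sum of the $i$ largest inflows.

Let $L(v)$ be the largest inflow of a node that reaches $v$. We claim that for every $h>0$

$$\sum_{v:L(v)>h}d(v)\le\frac2h\sum_{v:\sigma(v)>h/2}\sigma(v)d(v). \tag{1}$$

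Call $z$ *heavy* if $\mathrm{in}_x(z)>h$. In the support of $f$, replace each node $z\ne s$ by a *node arc* $(z^-,z^+)$. The incoming edges of $z$ enter $z^-$, and its outgoing edges and its delivery are placed at $z^+$. Form a residual graph from all arcs except the heavy node arcs, together with the reverses of all arcs that carry flow in $x$.

Suppose that the residual graph had a simple path from $s$ to $z^+$ for a heavy $z$. Push a small amount along it, and remove the same amount from a flow-carrying path from $s$ to $z^+$. The inflow of $z$ decreases, and no heavy inflow increases. If the amount is small enough, all other inflows stay below the heavy ones. This contradicts the choice of $x$.

So the set $R$ of nodes that cannot be reached from $s$ in the residual graph contains $z^+$ for all heavy $z$. No flow of $x$ leaves $R$, because the reverse of an arc carrying such flow would be a residual arc entering $R$. Hence the set $R':=\{v:v^+\in R\}$ contains every $v$ with $L(v)>h$. All arcs entering $R$ are heavy node arcs. Each of them carries more than $h$ in $x$ and at most 1 in $f$. If there are $N$ such arcs, then

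$$\sum_{v\in R'}\sigma(v)d(v)\ge hN\ge h\sum_{v\in R'}d(v).$$

The nodes with $\sigma(v)\le h/2$ contribute at most $\frac h2\sum_{v\in R'}d(v)$ to the left-hand side, and (1) follows.

We now integrate (1), as in the proof of Doob's maximal inequality:

$$\sum_v L(v)^2d(v)=\int_0^\infty 2h\sum_{v:L(v)>h}d(v)\,dh\le4\int_0^\infty\sum_{v:\sigma(v)>h/2}\sigma(v)d(v)\,dh=8\Pi .$$

Therefore the nodes with $L(v)>4\sigma(v)$ contribute at most $8\Pi/16=\Pi/2$ to the value. We lower their deliveries to zero. This increases no inflow and adds no edge to the support, so the remaining flow is as required. □

### 3.2 Growing the tree

We grow the tree outwards from $s$, modifying $x$ as we go. A node that has not joined the tree is *free*. The tree consists of *branches*, one for each edge that leaves $s$ in the initial support of $x$, and we treat each branch as a single contracted node. An edge from a branch to a free node is a *link*. At the start a branch contains no nodes, and its only link is its edge from $s$.

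Edges without flow and free nodes without inflow are deleted at once. Parallel links are merged, by adding their flows and keeping one of the underlying edges. For a branch $B$ let

$$o(B):=\sum_{v\in B}q(v),\qquad b(B):=o(B)+\text{total flow on the links of }B .$$

Let $H$ be the directed graph on the free nodes and the branches that have a link. Its edges are the current edges of $x$, together with the reverse of each link.

The algorithm is given in Figure 1. Its three rules are modelled on those of Chen et al. [3], and Lemma 2 is essentially their argument. The new elements are the sizes $\sigma$, the threshold $\tau$, and the loop in Rule 3(b).

```
Input:  the flow x with deliveries q from Lemma 1, and the sizes σ.
Output: a tree flow g.

while there is a free node, apply the first applicable rule:

  Rule 1. The only edge entering a free node v is a link (B,v).
      Add v to B through this edge.
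      The edges leaving v become links of B.

  Rule 2. H has a simple directed cycle of length at least 3.
      Decrease x on the edges that the cycle traverses forwards, and
      increase it equally on the links that it traverses backwards,
      until some edge has no flow.

  Rule 3. Take a branch B with a single link (B,v), and another
      link (B',v).
      τ := min { σ(v') : v reaches v' and q(v') > 0 }
      (a) if o(B) ≤ 4τ, move all the flow of (B',v) to (B,v).
      (b) if o(B) > 4τ, move all the flow of (B,v) to (B',v), and then
          while B' reaches a free v' with q(v') > 0 and b(B') > 8σ(v'):
              decrease q(v') and the flow on a path from B' to v'
              equally, until an edge has no flow, or q(v') = 0,
              or b(B') = 8σ(v').

For every branch B and every v in B with q(v) > 0 and σ(v) ≥ o(B)/16,
deliver q(v)/σ(v) units to v along the tree. Output this flow g.
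```

Figure 1: Construction of one tree.

**Lemma 2** *If there is a free node and neither Rule 1 nor Rule 2 applies, then $B$, $v$ and $B'$ as in Rule 3 exist.*

**Proof:** Take a strongly connected component of $H$ that no edge enters from outside. Since links are present in both directions, it contains a free node, and it contains all the links of each of its branches. Every edge in the component lies on a simple cycle, which must have length 2. The support of $x$ is acyclic, so every such edge is a link or a reversed link.

Thus the free nodes of the component are entered only by links. As Rule 1 does not apply, each of them has links from at least two branches. The links of the component form an undirected tree, because an undirected cycle would make Rule 2 applicable. A leaf of this tree must be a branch, and we take it as $B$. □

The number $\tau$ is well defined, since the flow entering $v$ is delivered at nodes that $v$ reaches.

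**Lemma 3** *The algorithm runs in polynomial time. Initially and after each rule, every free node $v$ has net inflow $q(v)$, and if $q(v)>0$ then*

$$\mathrm{in}_x(z)\le4\sigma(v)\quad\text{for every free node } z \text{ that reaches } v, \tag{2}$$

$$b(B)\le8\sigma(v)\quad\text{for every branch } B \text{ that reaches } v. \tag{3}$$

*The value $\sum_v\sigma(v)q(v)$, summed over all nodes, changes only in Rule 3(b). There it decreases by at most $\frac38o(B)^2$, and $B$ never changes again.*

**Proof:** Initially (2) and (3) follow from Lemma 1. No rule adds an edge, so the set of free nodes that a free node or a branch reaches can only shrink.

Rule 1 does not change $b(B)$ or the inflow of any node that remains free.

In Rule 2, the cycle enters a free node by an edge whose flow decreases. It leaves either by an edge whose flow decreases, or by the reverse of an incoming link whose flow increases. So net inflows are preserved, and inflows do not increase. The cycle enters a branch by a reversed link and leaves it by a link, so every $b(B)$ is preserved.

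In Rule 3, moving flow between the two links does not change any inflow, and $\mathrm{in}_x(v)\le4\tau$ by (2). In case (a), $b(B')$ decreases, and afterwards

$$b(B)\le o(B)+\mathrm{in}_x(v)\le8\tau .$$

Since $B$ reaches exactly the free nodes that $v$ reaches, (3) is preserved.

In case (b), $B$ loses its only link, so it never changes again. Let $b_0$ be the value of $b(B')$ before the move. By (3) we have $b_0\le8\tau$, and the move raises $b(B')$ to at most $b_0+4\tau\le12\tau$. The loop then restores (3) for $B'$, and it only decreases flows. Every node $v'$ treated in the loop satisfies

$$b_0\le8\sigma(v')<12\tau,$$

where the first inequality is (3) before the move. Hence $b(B')$ never falls below $b_0$, and the total decrease of $q$ is at most $4\tau$. The value lost is at most

$$4\tau\cdot\tfrac32\tau=6\tau^2\le\tfrac38o(B)^2 .$$

Every rule removes an edge from the current support, so there are at most $m$ applications. Every pass of the inner loop removes an edge or disposes of a node $v'$ for the rest of that loop. This proves the bound on the running time. □

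### 3.3 The profit of the tree

Fix a branch $B$ at the end of the algorithm, and write $o$ for the final value of $o(B)$. Branches with $o=0$ deliver nothing and cause no loss, so assume $o>0$. Call the nodes of $B$ to which $g$ delivers *served*, and let $P_B$ be the sum of $\sigma(v)q(v)$ over them.

A served node receives $q(v)/\sigma(v)\le d(v)$. The total delivered in $B$ is at most $o/(o/16)=16$. Different branches share no edge, so $g(e)\le16$ for every $e$.

Suppose that $v$ has $q(v)>0$, and that $o(B)>o/2$ just after $v$ joins $B$. At that moment $o(B)\le b(B)\le8\sigma(v)$ by (3), so $v$ is served. Such nodes have total $q$ at least $o/2$. Therefore

$$P_B\ge\frac o2\cdot\frac o{16}=\frac{o^2}{32}.$$

The unserved nodes of $B$ have value at most $\frac o2\cdot\frac o{16}\le P_B$. By Lemma 3, the value lost in Rule 3(b) on account of $B$ is at most $\frac38o^2\le12P_B$. The initial value was at least $\Pi/2$, so $\Pi/2\le14\sum_BP_B$. Finally,

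$$w\cdot d_g\ge\frac12\sum_v\sigma(v)^2d_g(v)=\frac12\sum_BP_B\ge\frac{\Pi}{56}\ge\frac{w\cdot d}{56}.$$

We have proved the following lemma.

**Lemma 4** *Given an $s$-flow $f$ with peak at most 1 and deliveries $d$, and profits $w\ge0$, we can compute in polynomial time a tree flow $g$ inside the support of $f$ such that $d_g\le d$, $g(e)\le16$ for all $e$, and $w\cdot d_g\ge w\cdot d/56$.*

## 4 Maximum concurrent flow: the upper bound

In Sections 4.1 and 4.2, $f$ is again an $s$-flow with peak at most 1 and deliveries $d$.

### 4.1 Pricing the paths

Lemma 4 gives no control over which edges of the support are used. We obtain this control by applying it to flows in whose support *every* path is short. Taking dual prices from a program with relaxed bounds is an idea that Könemann and Ravi [14] used for degree-bounded spanning trees. We use a geometric sequence of such programs, which avoids any loss in length.

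Fix edge lengths $l\ge0$. For $j\ge0$, let $x_j$ minimize $l\cdot x$ among the $s$-flows $x$ inside the support of $f$ that have deliveries $2^{-j}d$ and peak at most 1. The flow $2^{-j}f$ is one of these. Let $\mu_j:=l\cdot x_j$.

**Lemma 5** *We can compute node prices $\pi_1,\pi_2,\dots,\pi_J$ in time polynomial in $J$ and the input size, such that every path from $s$ to $v$ in the support of $x_j$ has length at most $\pi_j(v)$, and*

$$\sum_{j=1}^J2^{-j}\,\pi_j\cdot d\le l\cdot f .$$

**Proof:** With the convention $\pi(s)=0$, the dual of the program that defines $x_j$ is

$$\begin{array}{rll}\text{maximize}&2^{-j}\,\pi\cdot d-\sum_vz(v)&\\ \text{s.t.}&\pi(v)-\pi(v')\le l(e)+z(v)&\text{for all }e=(v',v)\text{ with }f(e)>0,\\ &z\ge0.&\end{array}$$

Let $(\pi_j,z_j)$ be optimal. The constraints are tight on the support of $x_j$. Summing them along a path from $s$ to $v$ shows that its length is at most $\pi_j(v)$.

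The dual constraints do not depend on $j$. Strong duality for $j$ and weak duality for $j-1$ give

$$2^{-j}\,\pi_j\cdot d-\sum_vz_j(v)=\mu_j,\qquad 2^{-j+1}\,\pi_j\cdot d-\sum_vz_j(v)\le\mu_{j-1}.$$

Hence $2^{-j}\pi_j\cdot d\le\mu_{j-1}-\mu_j$. The sum over $j$ is at most $\mu_0\le l\cdot f$. □

### 4.2 Decomposing a flow into random trees

Let $C:=56\cdot16$. A tree flow $g$ inside the support of $f$ has *level $j$* if

$$d_g\le C\,2^{-j}d\qquad\text{and}\qquad g(e)\le C\ \text{ for all }e .$$

**Lemma 6** *For every $J\ge1$ there are random tree flows $g_1,\dots,g_J$, where $g_j$ always has level $j$, such that*

$$\mathbf E[d_{g_j}]\ge2^{-j}d\ \text{ for all } j,\qquad\text{and}\qquad\sum_{j=1}^J\mathbf E[g_j]\le f. \tag{4}$$

*Their distributions can be computed in time polynomial in $J$ and the input size.*

**Proof:** We first show that for any lengths $l\ge0$ and node weights $p_1,\dots,p_J\ge0$, we can find tree flows $g_j$ of level $j$ with

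$$\sum_j\big(p_j\cdot d_{g_j}-l\cdot g_j\big)\ \ge\ \sum_j2^{-j}p_j\cdot d-l\cdot f. \tag{5}$$

Take $x_j$ and $\pi_j$ from Section 4.1. Apply Lemma 4 to $x_j$ with profits $w_j:=\max\{p_j-\pi_j,0\}$. Cancel the deliveries to nodes with $w_j(v)=0$, and multiply the flow by 56. The result $g_j$ has level $j$. Its paths lie in the support of $x_j$, so $l\cdot g_j\le\pi_j\cdot d_{g_j}$. Therefore

$$p_j\cdot d_{g_j}-l\cdot g_j\ \ge\ w_j\cdot d_{g_j}\ \ge\ 2^{-j}w_j\cdot d\ \ge\ 2^{-j}(p_j-\pi_j)\cdot d .$$

Summing over $j$ and using Lemma 5 gives (5).

We pass from (5) to a distribution by the method of Carr and Vempala [2]. The flows of level $j$ on a fixed tree form a polytope. Let $\mathcal V$ be the finite set of tuples $(g_1,\dots,g_J)$ in which each $g_j$ is a vertex of such a polytope. These tuples have polynomial encoding length. By maximizing $p_j\cdot d_g-l\cdot g$ over the polytope of the tree just found, we may assume that the tuple in (5) belongs to $\mathcal V$.

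By Farkas's lemma, a nonempty subset of $\mathcal V$ supports a distribution satisfying (4) if and only if there are no $l,p_1,\dots,p_J\ge0$ such that

$$\sum_j\big(p_j\cdot d_{g_j}-l\cdot g_j\big)\ \le\ \sum_j2^{-j}p_j\cdot d-l\cdot f-1 \tag{6}$$

for all tuples in the subset. By (5), the system (6) for $\mathcal V$ is infeasible, and we can find a violated inequality at any nonnegative point in polynomial time. The ellipsoid method [10] therefore produces polynomially many tuples for which (6) is already infeasible. A linear program over these tuples gives the distribution. □

### 4.3 Sampling

Let $(f_s)_{s\in\mathcal S}$ be a concurrent flow of value $\lambda$, and write $f:=\sum_sf_s$. Scale so that the smallest capacity is 1. Then every $f_s$ has peak at most $\Delta$, and $\Delta\ge1$.

Let $0<\varepsilon\le1/7$. If $\Delta\ge m$ or $\varepsilon\le1/m$, decomposing each $f_s$ into at most $m$ paths already gives the bound we want. So we assume $\Delta<m$ and $\varepsilon>1/m$.

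Level $j$ accounts for only a $2^{-j}$ fraction of the demand, so we can afford to sample it less accurately. Set

$$J:=\lceil\log_2(1/\varepsilon)\rceil,\qquad\Lambda:=\Big\lceil\ln\frac{4(m+n^2)}{\varepsilon}\Big\rceil,\qquad\varepsilon_j:=\Big(\frac32\Big)^j\varepsilon,\qquad T_j:=\Big\lceil\frac{C\Delta\Lambda}{\varepsilon\,\varepsilon_j}\Big\rceil .$$

Here $\Lambda=O(\log m)$. Since $J\ge3$ and $2^J\le2/\varepsilon$, we have $\varepsilon_j\le2(3/4)^J<1$ for all $j\le J$.

For each source $s$, apply Lemma 6 to $f_s/\Delta$ and multiply the result by $\Delta$. This gives random tree flows $g_{s,j}$ that satisfy (4) with respect to $f_s$, and for which

$$g_{s,j}(e)\le C\Delta,\qquad d_{g_{s,j}}\le C\,2^{-j}d_{f_s}.$$

For every $s$ and $j$, draw $T_j$ samples of $g_{s,j}$ and divide each by $(1+\varepsilon_j)T_j$. All samples are independent. The number of trees of a source is

$$\sum_jT_j\le J+2C\Delta\Lambda\varepsilon^{-2}=O(\Delta\varepsilon^{-2}\log m).$$

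**Lemma 7** *With probability at least $1-\varepsilon/4$, the sampled trees put a total of at most $f(e)+\varepsilon$ on every edge $e$, and the trees of every source $s$ deliver at least $(1-6\varepsilon)d_{f_s}(v)$ to every node $v$.*

**Proof:** Fix an edge $e$, and let $\theta:=\Lambda/\varepsilon$. The load $X$ that one scaled sample of $g_{s,j}$ puts on $e$ satisfies $\theta X\le\theta C\Delta/T_j\le\varepsilon_j\le1$. Since $\exp(y)\le1+y+y^2$ on $[0,1]$,

$$\mathbf E[\exp(\theta X)]\le1+(1+\varepsilon_j)\,\theta\,\mathbf E[X]\le\exp\big(\theta\,\mathbf E[g_{s,j}(e)]/T_j\big).$$

Multiplying over all samples and using (4), the total load $F(e)$ satisfies $\mathbf E[\exp(\theta F(e))]\le\exp(\theta f(e))$. By Markov's inequality, $F(e)>f(e)+\varepsilon$ has probability at most $\exp(-\Lambda)$.

Now fix $s$ and $v$ with $D:=d_{f_s}(v)>0$, and let $Y$ be the total that the trees of $s$ deliver to $v$. By (4),

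$$\mathbf E[Y]\ge\sum_{j=1}^J2^{-j}(1-\varepsilon_j)D\ge(1-4\varepsilon)D .$$

One scaled sample of level $j$ delivers at most $C2^{-j}D/T_j\le\varepsilon^2D/\Lambda$. Let $\theta':=\Lambda/(\varepsilon D)$, so that $\theta'$ times this delivery is at most $\varepsilon$. Since $\exp(-y)\le1-(1-\varepsilon)y$ on $[0,\varepsilon]$, independence gives

$$\mathbf E[\exp(-\theta'Y)]\le\exp\big(-\theta'(1-\varepsilon)\mathbf E[Y]\big)\le\exp\big(-\theta'(1-5\varepsilon)D\big).$$

So $Y<(1-6\varepsilon)D$ has probability at most $\exp(-\theta'\varepsilon D)=\exp(-\Lambda)$.

There are at most $m+n^2$ bad events, and the lemma follows from the choice of $\Lambda$. □

We repeat the sampling until the conclusion of Lemma 7 holds, and then divide all flows by $1+\varepsilon$. Since $f(e)+\varepsilon\le(1+\varepsilon)u(e)$, the result respects the capacities. Its value is at least $(1-7\varepsilon)\lambda$. Replacing $\varepsilon$ by $\varepsilon/7$, we obtain our main result.

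**Theorem 1** *Given a concurrent flow of value $\lambda$ in a directed network with $m$ edges and fan-in $\Delta$, and $0<\varepsilon<1$, we can compute in expected polynomial time an implicit representation of a concurrent flow of value $(1-\varepsilon)\lambda$ that has $O(\Delta\varepsilon^{-2}\log m)$ trees for each source.*

The proof uses $\Delta$ only to bound the peaks of the individual flows $f_s$. So $\Delta$ can be replaced by any number $\Delta'\ge1$ such that no single source sends more than $\Delta'\min_eu(e)$ into a node.

## 5 Maximum concurrent flow: the lower bound

In the networks of this section every source has one sink. A tree contains at most one path to that sink, so it is enough to show that many paths are needed.

### 5.1 The network

Fix an integer $\Delta\ge2$ and $0<\varepsilon\le1/20$. Let $K\ge2$ be an even integer and $N$ a positive integer, both to be chosen later. Put

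$$Q:=\Delta K,\qquad M:=NK^2,\qquad Z:=\mathbb Z_M^2,\qquad a_i:=(i,i^2)\quad(1\le i\le K).$$

The vectors $a_i$ are in convex position. The use of such vectors to force unique paths is borrowed from Hesse [11].

The network has $N$ layers. Layer $j$ has a *block* $(j,z)$ for every $z\in Z$, and a block consists of $Q$ disjoint edges, its *gates*, indexed by $\mathbb Z_Q$.

There are $k=K|Z|$ commodities $(i,z)$, with $1\le i\le K$ and $z\in Z$. Each has its own source, its own sink, and demand $\Delta$. Commodity $(i,z)$ *visits* the blocks $(j,z+ja_i)$ for $j=1,\dots,N$. Thus every block is visited by exactly $K$ commodities, one for each $i$.

For every commodity $c$ and every block $\beta$ that it visits, choose a shift $\xi(c,\beta)\in\mathbb Z_Q$ uniformly and independently. Commodity $c$ has $Q$ *routes*. Route $r\in\mathbb Z_Q$ starts at the source, passes through gate $r+\xi(c,\beta)$ of each visited block $\beta$ in order, and ends at the sink. We add $N+1$ new edges for each route to make these connections.

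Finally we reduce the in-degrees. The $K$ edges that enter a gate are merged through a binary in-tree. The $Q$ edges that enter a sink are divided into $\Delta$ groups of $K$, and each group is merged through a binary in-tree into one edge to the sink. All capacities are 1.

The network is acyclic, has maximum in-degree $\Delta$, and has $O(kQN)=O(N^3K^5Q)$ edges. Sending $1/K$ along every route is feasible and saturates the edges into the sinks. So the optimum value is 1, whatever the shifts are.

**Lemma 8** *Every path from the source of a commodity to its sink is one of its routes.*

**Proof:** Let the commodity be $(i,z)$. The path begins in block $(1,z+a_i)$ and ends in block $(N,z+Na_i)$. Between layers $j$ and $j+1$ it uses an edge of a commodity with some first index $i_j$. Hence

$$\sum_{j=1}^{N-1}a_{i_j}\equiv(N-1)a_i\pmod M .$$

All coordinates on both sides lie in $[0,M)$, so equality holds over the integers. It implies $\sum_j(i_j-i)^2=0$. Thus the path uses only connections of the commodity $(i,z)$ itself. The routes of one commodity share no gate, so the path follows one of them. □

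### 5.2 Flows with few routes

A *candidate* assigns to every route $r$ of every commodity $c$ a multiple $x_c(r)\in[0,1]$ of $\varepsilon/K$, so that

$$\sum_rx_c(r)\ge(1-2\varepsilon)\Delta\quad\text{for all }c,$$

and at most $kQ/4$ of the assigned numbers are nonzero. The set of candidates does not depend on the shifts, and its size is at most $(2K/\varepsilon)^{kQ}$.

Suppose that a concurrent flow of value $1-\varepsilon$ uses at most $kQ/4$ routes. Rounding its route flows down to multiples of $\varepsilon/K$ costs each commodity at most $Q\varepsilon/K=\varepsilon\Delta$, and gives a candidate that respects the capacities. We will choose the shifts so that no candidate does.

**Lemma 9** *Let $\rho:=(2\varepsilon/K)^2\exp(-400\varepsilon^2K)$. A fixed candidate respects the capacities with probability at most $\exp(-\rho N|Z|/3)$.*

**Proof:** Call a commodity *sparse* if it uses at most $Q/2$ routes. At least half of the commodities are sparse, so on average a block is visited by at least $K/2$ sparse commodities. Hence at least a third of the blocks are visited by at least $K/4$ of them.

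Fix such a block $\beta$. The load on its gate 0 is $Y=\sum_cx_c(r_c)$, where $c$ ranges over the $K$ visiting commodities and the indices $r_c:=-\xi(c,\beta)$ are independent and uniform.

We compare the uniform distribution of these indices with another product distribution $\nu$. For each sparse $c$, choose $Q/2$ routes that include all those it uses. Under $\nu$, each of these routes has probability $(1+20\varepsilon)/Q$, and each remaining route has probability $(1-20\varepsilon)/Q$. The other commodities keep the uniform distribution. Then

$$\mathbf E_\nu[Y]\ge\frac{(1-2\varepsilon)\Delta}{Q}\Big(K+20\varepsilon\cdot\frac K4\Big)=(1-2\varepsilon)(1+5\varepsilon)\ge1+2\varepsilon .$$

Since $Y\le K$, we get $\nu(Y>1)\ge2\varepsilon/K$. Under the uniform distribution, the density of $\nu$ has second moment at most $(1+400\varepsilon^2)^K$. By the Cauchy–Schwarz inequality,

$$\nu(Y>1)^2\le\Pr[Y>1]\cdot(1+400\varepsilon^2)^K .$$

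Therefore the gate is overloaded with probability at least $\rho$. Different blocks have independent shifts, and the lemma follows. □

Take

$$N:=\lceil4KQ\ln(2K/\varepsilon)/\rho\rceil .$$

The expected number of candidates that respect the capacities is then at most

$$\exp\Big(|Z|\big(KQ\ln(2K/\varepsilon)-\rho N/3\big)\Big)<1 .$$

So for some choice of the shifts, every concurrent flow of value $1-\varepsilon$ uses more than $Q/4=\Delta K/4$ routes per commodity on average.

The number of edges is at most $(\Delta K/\varepsilon)^{O(1)}\exp(1200\varepsilon^2K)$. Given $m$, let $K$ be the largest even integer not exceeding $\ln m/(2400\varepsilon^2)$. Then the exponential factor is at most $\sqrt m$. If $m\ge(\Delta/\varepsilon)^{c_0}$ for a sufficiently large constant $c_0$, the other factor is also at most $\sqrt m$, and $K\ge2$. This proves the following theorem.

**Theorem 2** *There is a constant $c_0$ with the following property. For every integer $\Delta\ge2$, every $0<\varepsilon\le1/20$ and every $m\ge(\Delta/\varepsilon)^{c_0}$, there is an instance on an acyclic network with at most $m$ edges, unit capacities and maximum in-degree $\Delta$, in which every implicit representation of a $(1-\varepsilon)$-optimal concurrent flow has $\Omega(\Delta\varepsilon^{-2}\log m)$ trees per source on average.*

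## 6 Minimum cost concurrent flow

Suppose that every edge has a nonnegative cost per unit of flow, the same for all commodities, and that the total cost must stay within a budget. The decomposition of Lemma 6 needs no change, since (4) bounds the expected load of every edge.

Each sample in Section 4.3 is divided by $(1+\varepsilon_j)T_j\ge(1+\varepsilon)T_j$. So the expected cost of the sampled trees is at most the cost of $f$ divided by $1+\varepsilon$. By Markov's inequality, with probability at least $\varepsilon/2$ their cost does not exceed that of $f$. With probability at least $\varepsilon/4$, this event and the conclusion of Lemma 7 hold together. Hence $O(1/\varepsilon)$ trials suffice in expectation.

**Theorem 3** *For any nonnegative edge costs common to all commodities, the flow of Theorem 1 can be computed in expected polynomial time so that its cost is at most that of the given flow.*

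## 7 Concurrent flow for lossy networks

In a *lossy network*, only a fraction $\gamma(e)\le1$ of the flow that enters an edge $e$ leaves it, and the capacity bounds the flow that enters. The running time of [12] extends to such networks. Theorem 1 does not.

Take a complete binary tree with $N$ leaves, with all edges directed towards the root and of gain $1/2$. The root is the sink. Add a source with an edge of gain 1 to every leaf, and let all capacities be 1. If every edge is saturated, each node other than the source receives one unit, so the optimum delivers 1. A single path delivers at most $1/N$, and the network has $3N-2$ edges.

**Theorem 4** *There are arbitrarily large lossy networks with one commodity, unit capacities and maximum in-degree 2 in which every flow that achieves half of the optimum needs $\Omega(m)$ trees.*

## 8 Open problems

Our lower bound uses many sources. We do not know whether the quadratic dependence on $1/\varepsilon$, or the factor $\log m$, is necessary when there is only one source. The lower bound also relies on the directions of the edges, so undirected networks may need fewer trees.

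The main drawback of our algorithm is its running time, which comes from the linear programs and the ellipsoid method. It would be useful to obtain the representation of Theorem 1 within the time $\tilde O(\varepsilon^{-2}m^2)$ of [12].

## References

[1] G. Baier, E. Köhler, and M. Skutella. The $k$-splittable flow problem. *Algorithmica*, **42**:231–248, 2005.

[2] R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, **20**:343–352, 2002.

[3] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *JACM*, **54**(4), 2007.

[4] J. Chen, R. Rajaraman, and R. Sundaram. Meet and merge: approximation algorithms for confluent flows. In *Proceedings of 35th ACM STOC*, 2003.

[5] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. In *Proceedings of 57th ACM STOC*, 2025.

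[6] P. Donovan, F. B. Shepherd, A. Vetta, and G. Wilfong. Degree-constrained network flows. In *Proceedings of 39th ACM STOC*, 2007.

[7] L. Fleischer. Approximating fractional multicommodity flow independent of the number of commodities. *SIAM Journal on Discrete Mathematics*, **13**, 2000.

[8] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. In *Proceedings of 39th IEEE FOCS*, pp. 300–309, 1998.

[9] M. J. Golin, H. Khodabande, and B. Qin. Non-approximability and polylogarithmic approximations of the single-sink unsplittable and confluent dynamic flow problems. In *Proceedings of 28th ISAAC*, 2017. arXiv:1709.10307.

[10] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *Proceedings of 14th ACM/SIAM SODA*, 2003.

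[12] G. Karakostas. Faster approximation schemes for fractional multicommodity flow problems. *ACM Transactions on Algorithms*, **4**(1), 2008.

[13] P. Klein and N. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. In *Proceedings of 7th IPCO*, LNCS 1610, 1999.

[14] J. Könemann and R. Ravi. A matter of degree: improved approximation algorithms for degree-bounded minimum spanning trees. *SIAM Journal on Computing*, **31**:1783–1793, 2002.

[15] A. Madry. Faster approximation schemes for fractional multicommodity flow problems via dynamic graph algorithms. In *Proceedings of 42nd ACM STOC*, 2010. arXiv:1003.5907.

[16] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, **7**:97–107, 1974.

[17] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, **7**:365–374, 1987.

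[18] F. B. Shepherd and A. Vetta. The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems. arXiv:1504.00627, 2015.

[19] F. B. Shepherd, A. Vetta, and G. Wilfong. Polylogarithmic approximations for the capacitated single-sink confluent flow problem. In *Proceedings of 56th IEEE FOCS*, 2015.
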